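# Long-Tailed Learning Has a Combinatorial Characterization, and Post-hoc Logit Adjustment Costs a Factor of log log ρ

Claude

*Autonomous unpublished manuscript*

## Abstract

In long-tailed recognition, the largest class has $\rho\gg1$ times as many training samples as the smallest. A popular remedy is to train one model and adjust its logits afterward. How small can the test error be, and how much is lost by adjusting logits instead of retraining? We answer these questions for finite samples in two steps. First, for every hypothesis class that can separate the classes, every profile of class sizes, and every test prior, we determine the minimax error up to absolute constants. For two classes, we identify a dimension that takes the place of the VC dimension and measures how far head samples can replace tail samples. Second, we prove that in every statistical model, one set of adjusted logits is within a factor $O(\log\log\rho)$ of the minimax error simultaneously for all power-law test priors, from the training prior to its inverse. The factor does not depend on the number of classes, and it cannot be improved.

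## 1 Introduction

Natural data sets often contain a few large classes (head classes) and many small ones (tail classes). Long-tailed recognition (LTR) asks for a classifier that is trained on such data and performs well under a different test prior, usually the uniform one.

One of the simplest methods is post-hoc logit adjustment (LA). Additive LA (ALA) shifts each logit according to the size of its class (Menon et al., 2021), and multiplicative LA (MLA) rescales it (Kim & Kim, 2020). Hasegawa & Sato (2025) bounded the spread of each class under neural collapse (NC) (Papyan et al., 2020) and argued that MLA approximates the decision boundaries that optimize this bound. They left guarantees for ALA with finite samples as an open problem.

Optimizing an upper bound does not reveal how far a method is from the best possible learner. For general hypothesis classes, the best possible error has itself been unknown. The classical bound, the VC dimension divided by the smallest class size, can be too large by a factor of order $\rho$. This leads to the following question.

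> What is the smallest error attainable from long-tailed data, and how close can post-hoc LA come to it?

**Contribution.** Our results are as follows.

- We characterize the minimax error in the realizable case up to absolute constants, for arbitrary hypothesis classes, class sizes, and test priors. For linear classifiers, this gives an explicit formula (Section 4.2).
- For two classes, we show that a new *imbalance dimension* determines the error up to one logarithm. In contrast to the balanced case, this logarithm cannot be removed (Section 4.3).
- We prove that the worst-case price of serving all power-law test priors by ALA or MLA is $\Theta(\log\log\rho)$. The upper bound needs no assumption on the model (Section 4.4).
- We show that for arbitrary test priors the price can be linear in the number of classes (Section 4.5).

## 2 Related Work

**Long-Tailed Recognition.** Cao et al. (2019) and Aghbalou et al. (2024) gave upper bounds on class-balanced errors, and Cortes et al. (2025) gave consistency bounds for balanced losses. Sharp results are available for particular models, such as Gaussian mixtures (Mor & Carmon, 2025; Lyu et al., 2025) and Lipschitz densities, where additional head samples do not improve the rate (Chatterji et al., 2023). Our matching bounds hold for each hypothesis class separately.

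**Sample Complexity.** Without class weights, the optimal expected error is governed by the one-inclusion graph (Haussler et al., 1994; Daniely & Shalev-Shwartz, 2014). Theorem 1 builds on this method. Sampling the classes separately is polynomially equivalent to ordinary PAC learning (Haussler et al., 1991), but this equivalence does not determine the trade-off between class sizes. Natarajan (1987) treated the extreme case in which one class has no samples. Related asymmetries occur in online learning (Helmbold et al., 2000) and in learning from positive and unlabeled data (Mansouri & Ben-David, 2025).

**Logit Adjustment.** ALA is optimal when applied to the true log-posteriors (Menon et al., 2021). For a given imperfect model, class-wise offsets may be insufficient (Wang et al., 2026). Test-agnostic LTR seeks one model for several test priors (Zhang et al., 2022). Omnipredictors (Gopalan et al., 2022) serve many losses with an additive guarantee relative to a comparison class. Huber & Strassen (1973) found one statistic that gives all minimax tests between two hypotheses of a special form. Theorem 3 is an approximate counterpart for arbitrary models and any number of classes. Its rule for discarding votes is in the spirit of Lepski (1990).

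## 3 Preliminaries

Appendix A lists the main notation. We write $[K]=\{1,\dots,K\}$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

The training set consists of $n_k$ independent samples from the class-conditional distribution $P_k$ on $\mathcal X$, for each $k\in[K]$. We assume $K\ge2$ and $n_1\ge\dots\ge n_K\ge2$. The imbalance factor is $\rho=n_1/n_K$. To avoid questions of measurability, we take distributions to be discrete. The upper bounds also hold for other distributions whenever the events involved are measurable.

A *model* $\mathcal P$ is a nonempty set of tuples $P=(P_1,\dots,P_K)$. For a possibly randomized learner $A$, let $\mathrm{err}_k(A,P)$ be the probability that it misclassifies a fresh sample from $P_k$. This probability includes the draw of the training set. For a test prior $\pi$, define

$$
\mathrm{Err}_\pi(A)=\sup_{P\in\mathcal P}\sum_k\pi_k\,\mathrm{err}_k(A,P),\qquad R(\pi)=\inf_A\mathrm{Err}_\pi(A).
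$$

The learner in the infimum may depend on $\pi$. Thus $R(\pi)$ accounts for every form of reweighting, resampling, and retraining. Test priors have positive entries except in Proposition 4.

A *hypothesis* is a tuple of $K$ disjoint regions of $\mathcal X$. A hypothesis class $\mathcal H$ defines the *realizable* model, which consists of all $P$ for which some hypothesis has each $P_k$ supported in its $k$-th region. As with partial concepts (Alon et al., 2021), the regions need not cover $\mathcal X$. This includes margin and NC assumptions. For example, given a class of feature maps $\boldsymbol f$, region $k$ can be the set of inputs whose feature lies within a fixed small angle of the classifier vector $\boldsymbol w_k$.

**Logit Adjustment.** A *logit learner* outputs a map $g:\mathcal X\to\mathbb R^K$ without knowing the test prior. ALA with parameter $\gamma$ predicts

$$
\arg\max_k\ \bigl(g_k(x)-\gamma\log n_k\bigr),
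$$

with ties resolved toward the smaller index. We denote the resulting learner by $g^\gamma$. MLA applied to the positive logits $e^{g_k}$ maximizes $n_k^{-\gamma}e^{g_k(x)}$ and makes the same predictions. The matching test prior is

$$
\pi^\gamma_k\propto n_k^{1-\gamma},\qquad 0\le\gamma\le2 .
$$

The values $\gamma=0,1,2$ give the training prior, the uniform prior, and the inverse prior.

## 4 Main analysis

Section 4.1 defines two combinatorial quantities. Sections 4.2 and 4.3 use them to determine the optimal error. Section 4.4 compares LA with this optimum, and Section 4.5 discusses the scope of the comparison. All proofs are in Appendix B.

### 4.1 Preliminaries: Pivotal Weight and Imbalance Dimension

Let $S\subset\mathcal X$ be finite. A labeling $y:S\to[K]$ is *realizable* if some hypothesis places each $x\in S$ in region $y(x)$. It is *admissible* if, in addition, it uses each label $k$ at least once and at most $n_k$ times.

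Let $F$ be a family of labelings of $S$. A point $x$ is *pivotal* for $y\in F$ if another member of $F$ differs from $y$ at $x$ and nowhere else.

**Definition 1 (Pivotal weight).** Put $w_k=\pi_k/n_k$ and

$$
\Psi(\pi)=\sup_{S,F}\ \min_{y\in F}\ \sum_{x\text{ pivotal for }y}w_{y(x)},
$$

where $F$ ranges over the nonempty families of admissible labelings of a finite set $S$.

For $K=2$, we call $T\subset S$ *realized on* $S$ if labeling $T$ as tail and $S\setminus T$ as head is realizable.

**Definition 2 (Imbalance dimension).** The dimension $d(\rho)$ is the supremum of the integers $t\ge1$ for which there is a finite set $S$, with $|S|\ge\rho t$, on which at least $2^{-t}\binom{|S|}{t}$ subsets of size $t$ are realized. It is $0$ if there is no such $t$.

Thus $d(\rho)$ measures the ability to fit random imbalanced labels. It is nonincreasing in $\rho$.

### 4.2 The Optimal Error for Every Hypothesis Class

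**Theorem 1.** For the realizable model of any hypothesis class, any class sizes, and any test prior,

$$
\frac1{48}\,\Psi(\pi)\ \le\ R(\pi)\ \le\ 12\,\Psi(\pi).
$$

The constants do not depend on $K$ or $\rho$. In particular, the theorem applies when there are very many classes with only two samples each.

Two ideas extend the one-inclusion method to this setting. For the upper bound, fixed class sizes prevent the usual leave-one-out argument, since the sizes reveal the omitted label. We subsample each class to a truncated Poisson size and take a vote. For the lower bound, we give each labeling a probability proportional to $\prod_x1/w_{y(x)}$. All competing labels at a point then have the same expected cost, however unequal the weights are.

The pivotal weight can be evaluated explicitly. Define

$$
\Phi(D)=\max\Bigl\{\frac1K\sum_ke_k\ :\ 0\le e_k\le1,\ \sum_kn_ke_k\le D\Bigr\}.
$$

**Proposition 1.** For the classifiers $x\mapsto\arg\max_k(v_k^\top x+b_k)$ on $\mathbb R^p$, with $p\ge6$, and the uniform test prior, $R\asymp\Phi(pK)$.

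The maximum spends a budget of $pK$ on the rarest classes first. A tail class can therefore be charged for the parameters of all $K$ classifier vectors.

### 4.3 When Head Samples Can Replace Tail Samples

In this section, $K=2$, the test prior is uniform, $n_2=n$, and $n_1=\rho n$.

**Theorem 2.** Suppose $\rho\ge32$ and $2\le d=d(\rho)<\infty$. Then

$$
c\,\min\Bigl\{1,\frac dn\Bigr\}\ \le\ R\ \le\ C\,\frac dn\log\Bigl(e+\frac nd\Bigr).
$$

If $d(\rho)\le1$, the upper bound holds with $d=2$. If $d(\rho)=\infty$, then $R\ge c$.

Hence $\Theta(d(\rho))$ tail samples are necessary and sufficient for a small constant error. Three examples show how differently this number can behave.

- **Halfspaces in $\mathbb R^p$.** On the moment curve, every subset of size at most $p/2$ is realized. Thus $d(\rho)\ge\lfloor p/2\rfloor$ for all $\rho$, and extra head samples gain only a constant factor.
- **Finite classes.** Counting gives $d(\rho)\le\log|\mathcal H|/\log(\rho/2)$.
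- **A collapsed head class.** Let the head region be any affine subspace of $\mathbb R^p$, and let the tail region be its complement. Predicting head on the affine hull of the head samples has error at most $(p+1)/(n_1+1)$, by a leave-one-out argument. Thus $d(\rho)=O(1+p/\rho)$.

The first and third classes have the same VC dimension, yet their optimal errors are separated by a factor of order $\rho$.

For balanced data, the optimal error has no logarithmic factor (Haussler et al., 1994; Hanneke, 2016). By Proposition 1, halfspaces also attain the lower bound of Theorem 2. Other classes attain the upper bound.

**Proposition 2.** Let $D\ge2$ be an integer, $n\ge CD$, and $\rho\ge C\log(n/D)$. There is a hypothesis class with $d(\rho)<96D$ and

$$
R\ge c\,\frac Dn\log\frac nD .
$$

With unlimited head data, the dimension has a simpler description. Let $\sigma$ be the largest integer with the following property. For every $b$, there are $\sigma$ disjoint sets of size $b$ such that every choice of one point from each set is realized on their union.

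**Proposition 3.** If $d(\rho)$ is finite for some $\rho$, then $\lfloor\sigma/2\rfloor\le\lim_{\rho\to\infty}d(\rho)\le\sigma$.

### 4.4 The Price of Post-hoc Logit Adjustment

We now return to $K$ classes and allow an arbitrary model, including models with overlapping classes.

**Theorem 3.**

(a) For every model and all class sizes with $R(\pi^1)>0$, there is one logit learner $g$ such that

$$
\mathrm{Err}_{\pi^\gamma}(g^\gamma)\le C\log\log(\rho+16)\cdot R(\pi^\gamma)\qquad\text{for all }\gamma\in[0,2].
$$

(b) For arbitrarily large $\rho$, there are class sizes and a model, with $R(\pi^1)>0$, in which every logit learner satisfies

$$
\mathrm{Err}_{\pi^\gamma}(g^\gamma)\ge c\log\log\rho\cdot R(\pi^\gamma)\qquad\text{for some }\gamma\in(0,1).
$$

For one fixed $\gamma$, any classifier can be written in adjusted form. The content of (a) is that the same logits serve every $\gamma$. As $\gamma$ increases, adjusted logits can only move a prediction toward smaller classes. Learners trained separately for each prior need not behave in this way.

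Our construction takes $O(1+\log\rho)$ such learners, together with bounds on their errors. It discards conflicting votes and encodes the remaining ones as logits. It uses no validation data. Combined with Theorem 1, it gives ALA and MLA the finite-sample guarantee $C\log\log(\rho+16)\,\Psi(\pi^\gamma)$ for every hypothesis class with positive minimax error.

### 4.5 Discussion: Arbitrary Test Priors

ALA extends to any test prior by maximizing $g_k+\log(\pi_k/n_k)$. For true log-posteriors, this is optimal for all $\pi$ at once. With finite samples, even an approximate version of that statement fails.

**Proposition 4.** For infinitely many $K$, there is a model with equal class sizes in which, for every logit learner, ALA has positive error at least $(K/16)R(\pi)$ for some test prior $\pi$.

A guarantee that is independent of $K$ therefore requires a restriction on the test priors, such as the one in Theorem 3.

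## 5 Conclusion

We determined the optimal error of realizable LTR up to absolute constants, identified when head samples can replace tail samples, and found the exact order of the price of post-hoc LA over power-law test priors.

There are three limitations. Theorems 1 and 2 assume realizability, and their learners need not be computationally efficient. Theorem 3 controls total error rather than excess error over the Bayes classifier. Finally, its logits are constructed for the purpose. Deciding when ordinary cross-entropy training produces logits of the same quality remains open.

## A Acronym and Notation Table

| Symbol | Meaning |
|---|---|
| LTR, NC | Long-tailed recognition, neural collapse |
| LA, ALA, MLA | Logit adjustment and its additive and multiplicative forms |
| $n_k$, $\rho$ | Class size, imbalance factor |
| $\pi$, $w_k$ | Test prior, weight $\pi_k/n_k$ |
| $R(\pi)$ | Minimax error when $\pi$ is known during training |
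| $\Psi(\pi)$, $d(\rho)$ | Pivotal weight, imbalance dimension |
| $\pi^\gamma$, $g^\gamma$ | Power-law test prior, adjusted logit learner |

## B Proof

### B.1 Proof of Theorem 1

**A base predictor.** Fix a finite set $S$. Every nonempty family of admissible labelings of $S$ has a member whose pivotal points have total weight at most $\Psi$. Start from all admissible labelings and repeatedly remove such a member. This orders them. Fix one such order for each $S$.

Given a labeled set $T$ and a point $x$, the base predictor returns the known label if $x\in T$. Otherwise, it follows the last admissible labeling of $T\cup\{x\}$ that agrees with the labels of $T$. If there is none, it predicts arbitrarily.

Suppose the true labeling $y$ of $S$ is admissible. If the predictor errs at $x$ when given $S\setminus\{x\}$, then $x$ was pivotal for $y$ at the time $y$ was removed. Hence

$$
\sum_{x\in S}w_{y(x)}\,\mathbf 1\{\text{error at }x\text{ given }S\setminus\{x\}\}\le\Psi. \tag{1}
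$$

**Upper bound.** Let $M_1,\dots,M_K$ be independent, with $\Pr(M_k=j)\propto(n_k/2)^j/j!$ for $1\le j\le n_k$. Then

$$
\Pr(M_k=j-1)=\frac{2j}{n_k}\Pr(M_k=j)\qquad(2\le j\le n_k). \tag{2}
$$

In particular, $\Pr(M_k=n_k)\le1/3$. Let $B_M$ be the base predictor trained on the first $M_k$ samples of each class $k$. Our learner $A$ returns a most probable value of $B_M(x)$ over $M$.

If $A$ errs at a point $x$ of class $k$, then $\Pr_M(B_M(x)\ne k)\ge1/2$. Consequently, $\Pr_M(B_M(x)\ne k,\ M_k<n_k)\ge1/6$. Writing $\boldsymbol e_k$ for the $k$-th unit vector, we obtain

$$
\mathrm{err}_k(A,P)\le6\sum_{m:\,2\le m_k\le n_k}\Pr(M=m-\boldsymbol e_k)\ \mathrm{err}_k(B_{m-\boldsymbol e_k},P).
$$

Draw a sample with class sizes $m$. Let $L_k(m)$ count its class-$k$ draws that are misclassified when left out. By exchangeability, $\mathrm{err}_k(B_{m-\boldsymbol e_k},P)=\mathbb E L_k(m)/m_k$.

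Repeated points are never misclassified, and the true labeling of the distinct points is admissible. Thus (1) gives $\sum_kw_kL_k(m)\le\Psi$. By (2),

$$
\sum_k\pi_k\,\mathrm{err}_k(A,P)\le12\sum_m\Pr(M=m)\ \mathbb E\sum_kw_kL_k(m)\le12\Psi .
$$

**Lower bound.** Let $F$ be a family of admissible labelings of $S$ in which the pivotal points of every member have total weight at least $\psi$. Order $S$ uniformly at random. For $y\in F$, call the first point with label $k$ the *anchor* of class $k$. Let $P_k$ give mass $1/(2n_k)$ to every other point with label $k$, and the remaining mass to the anchor.

Fix a learner. Let $a(y,x)$ be the probability, including the random order, that $x$ is not an anchor and is misclassified. The expected error under $y$ is at least $\frac12\sum_xw_{y(x)}a(y,x)$.

Suppose $y,y'\in F$ differ only at $x$, where their labels are $k$ and $k'$. By admissibility, $S\setminus\{x\}$ contains a point with label $k$ and a point with label $k'$. With probability $1/3$, both precede $x$. In that case $y$ and $y'$ have the same anchors, and $x$ is not one of them. The two training sets can then be coupled to agree with probability at least

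$$
\Bigl(1-\frac1{2n_k}\Bigr)^{n_k}\Bigl(1-\frac1{2n_{k'}}\Bigr)^{n_{k'}}\ge\frac14 .
$$

Therefore $a(y,x)+a(y',x)\ge1/12$.

For each $x$, group the members of $F$ by their restriction to $S\setminus\{x\}$. In every group with at least two members, the average of $a(y,x)$ is at least $1/24$.

Now draw $y$ from the distribution $\mu(y)\propto\prod_{z\in S}1/w_{y(z)}$ on $F$. The product $\mu(y)w_{y(x)}$ is constant on each group. The expected error is therefore at least

$$
\frac1{48}\sum_{y\in F}\mu(y)\sum_{x\text{ pivotal for }y}w_{y(x)}\ \ge\ \frac{\psi}{48}.\qquad\blacksquare
$$

### B.2 Proof of Proposition 1

The function $\Phi$ is concave and nondecreasing, with $\Phi(0)=0$. Constant factors in its argument therefore change it by at most constant factors. By Theorem 1, it suffices to estimate $\Psi$.

**Upper bound.** We use the support-vector argument underlying the compression scheme of Daniely & Shalev-Shwartz (2014). On a finite set, a small change of the biases removes ties. Each $y\in F$ thus has a unique parameter vector $W_y$ of minimum norm for which every correct logit exceeds all others by at least $1$.

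By the optimality conditions and Carathéodory's theorem, $W_y$ is also the unique minimizer subject to some $(p+1)K$ or fewer of these constraints. Choose $y\in F$ maximizing $\|W_y\|$. A different labeling that agrees with $y$ on the points of these constraints would require a strictly larger norm. Hence $y$ has at most $(p+1)K$ pivotal points. At most $n_k$ of them have label $k$, so $\Psi\le\Phi((p+1)K)$.

**Lower bound.** Put $s=\lfloor(p-4)/2\rfloor$. Let $(e_k)$ attain $\Phi(sK/3)$, chosen nondecreasing in $k$. Call the last $K'=\max\{1,\lfloor K/3\rfloor\}\ge K/5$ classes *small*, and call the others *helpers*.

For a small class $k$, put $t_k=\min\{n_k-1,\lceil n_ke_k\rceil\}$, which is at least $n_ke_k/2$. The integer $\sum_{k\text{ small}}\lceil t_k/s\rceil$ is less than $K/3+K'$, and hence at most $K-K'$. We can therefore attach each helper $j$ to a small class $k(j)$, with an integer quota $0\le q_j\le s$, so that the quotas attached to $k$ sum to $t_k$. Put $m_j=\lfloor q_jn_j/n_{k(j)}\rfloor$. Then $q_j\le m_j\le n_j-1$.

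Represent a triple $(u,v,z)$ by the input $(u,u^2,v,v^2,z,\dots,z^{2s})$, padded with zeros. Let $S$ consist of $(k,0,0)$ for each small class $k$, and $(k(j),j,z)$ for each helper $j$ and each integer $0\le z\le m_j$. Given sets $T_j\subset[m_j]$ with $|T_j|\le q_j$, use the logits

$$
g_k=-\Lambda(u-k)^2,\qquad g_j=-\Lambda(u-k(j))^2-\Lambda(v-j)^2+\prod_{z'\in T_j}(z-z')^2-\tfrac12 .
$$

These are affine in the input. For large $\Lambda$, the point $(k,0,0)$ receives label $k$. The point $(k(j),j,z)$ receives label $k(j)$ if $z\in T_j$, and label $j$ otherwise. All these labelings are admissible. Let $F$ be their family.

Consider the points belonging to helper $j$. If $|T_j|=q_j$, the points of $T_j$ are pivotal and have weight $q_j/(Kn_{k(j)})$. Otherwise, all $m_j$ points with $z\ge1$ are pivotal, and their weight is at least $m_j/(Kn_j)\ge q_j/(2Kn_{k(j)})$. Summing over $j$ gives

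$$
\Psi\ge\frac1{4K}\sum_{k\text{ small}}e_k\ge\frac{\Phi(sK/3)}{20}.\qquad\blacksquare
$$

### B.3 Proof of Theorem 2

We first construct a weak learner and then boost it.

**Lemma 1.** Let $a>d(\rho)$ be an integer and let $m=\lceil2\rho a\rceil$. There is a learner that uses $8a-1$ tail samples and $m-8a$ head samples, and has tail error at most $1/8$ and head error at most $5/8$.

*Proof.* Fix a sequence of $m$ points. Form a bipartite graph on the realizable labelings of its positions. *Upper* vertices have $8a$ tail positions, and *lower* vertices have $8a-1$. Two vertices are adjacent if they differ at one position. The point at such a position cannot be repeated in the sequence.

We claim that no nonempty subgraph has all upper degrees at least $a$ and all lower degrees at least $m/2+a$. Suppose there is one. Choose an upper vertex of it, with set of tail positions $T_0$. Let $S'$ be the set of unrepeated points at positions outside $T_0$.

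Starting from this vertex, we perform $a$ steps within the subgraph. Each step removes a tail position in $T_0$ and then adds one in $S'$. After $j<a$ steps, only $j$ tail positions lie outside $T_0$, so some position of $T_0$ can be removed. The resulting lower vertex has at least $m/2+a$ possible additions. At most $j+1\le a$ of them lie in $T_0$, so at least $m/2$ lie in $S'$.

We obtain at least $(m/2)^a$ distinct sequences of added points. Each gives an $a$-subset realized on $S'$. The number of these subsets is at least

$$
\frac{(m/2)^a}{a!}\ge2^{-a}\binom{|S'|}{a}.
$$

Since $|S'|\ge m/2\ge\rho a$, this contradicts $a>d(\rho)$ and proves the claim.

We can therefore remove all vertices one at a time, always taking an upper vertex of degree less than $a$ or a lower vertex of degree less than $m/2+a$. Fix such an order for each sequence.

The learner shuffles its samples together with the test point. Among the realizable completions of the known labels, it follows the one removed last. Given the shuffled labeled sequence, the test position is uniform among the positions of its class. Since $m\ge64a$, the two errors are at most

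$$
\frac a{8a}=\frac18\qquad\text{and}\qquad\frac{m/2+a}{m-8a}\le\frac{33}{56}<\frac58.\qquad\blacksquare
$$

**Lemma 2.** Let $L\ge2$ be an integer and $N=\lceil512\log L\rceil$. With $LN$ times the samples of Lemma 1, both errors can be made at most $4/L$.

*Proof.* We use a form of boosting by filtering (Schapire, 1990). Run the weak learner for $N$ rounds. To produce one sample of a class, draw a fresh block of $L$ samples from that class. Select a point of the block with probability proportional to $e^{\eta u}$, where $u$ is the number of earlier rounds that misclassify it and $\eta=\sqrt{8\log L/N}$. The selected samples are independent given the past, and they remain realizable. The final classifier predicts tail if at least $3/4$ of the rounds do.

Fix a class, and let $\alpha\in\{1/8,5/8\}$ be its weak error bound. If the final classifier errs at a point of this class, at least $(\alpha+1/8)N$ rounds err there.

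For a block $B$, let $e_s(B)$ be the error of round $s$ under that round's selection probabilities. The regret bound for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2) states that

$$
\max_{x\in B}\#\{\text{rounds that err at }x\}\le\sum_se_s(B)+\sqrt{N\log L/2}.
$$

The last term is at most $N/32$. Thus $\sum_se_s(B)\ge(\alpha+3/32)N$ whenever $B$ contains a misclassified point.

Let $\bar e_s$ be the expectation of $e_s(B)$ over a fresh block. It lies in $[0,1]$, and its conditional mean given the earlier rounds is at most $\alpha$. By the Azuma–Hoeffding inequality, $\sum_s\bar e_s\le(\alpha+1/32)N$ except with probability $e^{-N/512}\le1/L$.

On this event, Markov's inequality shows that a fresh block contains a misclassified point with probability at most $21/23$. The error $\varepsilon$ on the class then satisfies $(1-\varepsilon)^L\ge2/23$, so $\varepsilon\le3/L$. Adding the exceptional probability proves the lemma. $\blacksquare$

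**Upper bound.** Take $a=d+1$. Lemma 2 uses at most $8aLN$ tail samples and at most $8\rho aLN$ head samples. Choose the largest $L$ with $8aLN\le n$. If no $L\ge2$ qualifies, the bound is trivial.

**Lower bound.** Let $t\ge2$ and $S$ satisfy Definition 2, and put $m=|S|\ge\rho t$. Draw a realized $t$-subset $T$ uniformly. Let $Y_1,\dots,Y_t$ be a random ordering of $T$. Let $Z=(Z_1,\dots,Z_s)$ be independent uniform points of $S\setminus T$, where $s=\lceil m/4\rceil$.

Compare this with the same experiment in which $T$ is uniform over all $t$-subsets. The likelihood ratio is at most $2^t$. In the comparison experiment, $Y_j$ given $(Z,Y_{<j})$ is uniform on the points not yet seen. Let $\Delta_j$ be the expected Kullback–Leibler divergence of the actual conditional law from this uniform law. The chain rule gives $\sum_j\Delta_j\le t\log2$.

At least $t/3$ indices satisfy $t/4\le j-1\le3t/4$. Fix one with $\Delta_j\le3\log2$, and let $U$ be uniform on the points outside $(Z,Y_{<j})$.

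The inequality of Bretagnolle & Huber (1979) states that the two errors of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Hence every set $A\subset S$ computed from $(Z,Y_{<j})$ and independent randomness satisfies

$$
\Pr(Y_j\notin A)+\Pr(U\in A)\ge\frac1{16}.
$$

By exchangeability of $Y_j,\dots,Y_t$, the first term is at most $4\,\mathbb E|T\setminus A|/t$. Since $m-t-s\ge45m/64$ and $t\le m/32$, the second is at most $2\,\mathbb E|A\setminus T|/m+2/45$. As $2/45<1/16$,

$$
\frac{\mathbb E|T\setminus A|}{t}+\frac{\mathbb E|A\setminus T|}{m-t}\ge c. \tag{3}
$$

Put $\alpha=\min\{1,t/(16n)\}$ and define

$$
P_2=(1-\alpha)\delta_{Y_1}+\alpha\,\mathrm{Unif}(T),\qquad P_1=(1-\alpha)\delta_{Z_1}+\alpha\,\mathrm{Unif}(S\setminus T).
$$

By Markov's inequality, with probability at least $1/2$, fewer than $t/4$ tail samples and fewer than $m/4$ head samples come from the uniform components. This event is independent of $T$, $Y_1$, and $Z_1$.

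On this event, the training set can be generated from $(Z,Y_{<j})$ and independent randomness. To do so, name the distinct tail points in order of first appearance, beginning with $Y_1$. Applying (3) to the set predicted as tail gives $R\ge c\alpha$. $\blacksquare$

### B.4 Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Put $\xi=n/D$, $m=\rho n$, and $a=\lfloor(D/4)\log\xi\rfloor$. For large $C$, we have $D\le a\le n$. Consider a random graph on $m$ vertices with edge probability $1/D$. With positive probability, it has both of the following properties.

(i) Every set of $u\ge\rho D$ vertices induces average degree at least $u/(2D)$.

For a fixed set, the Chernoff bound gives failure probability at most $e^{-cu^2/D}\le e^{-c\rho u}$. There are at most $(e\xi)^u$ such sets, and $\rho\ge C\log\xi$, so a union bound applies.

(ii) Every set of $a-1$ vertices has at least $\rho a$ common non-neighbors outside it.

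The expected number is at least $(m/2)e^{-2a/D}\ge\rho D\sqrt\xi/2\ge2\rho a$. The failure probability is thus at most $e^{-\rho D\sqrt\xi/16}$. There are at most $(e\rho\xi)^a$ such sets, so a union bound applies again.

Let the tail regions be the independent sets of this graph, with their complements as head regions.

Take $F$ to be the independent sets of sizes $a-1$ and $a$. By (ii), this family is nonempty. Each member has either $a$ pivotal tail points or at least $\rho a$ pivotal head points. Hence $\Psi\ge a/(2n)$, and Theorem 1 gives the claimed error.

To bound the dimension, we count in the manner of Kleitman & Winston (1982). Let $t\ge96D$ and $|S|=s\ge\rho t$. Build an ordered independent $t$-tuple in $S$ one vertex at a time. A vertex is *available* if it is unchosen and has no chosen neighbor. Call an available vertex *low* if it has fewer than $s/(32D)$ available neighbors.

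By (i), there are always fewer than $s/16$ low vertices. Choosing any other available vertex makes at least $s/(32D)$ vertices unavailable, which can happen at most $32D$ times. The number of tuples is therefore at most

$$
2^ts^t16^{32D-t}<(s/3)^t<2^{-t}s(s-1)\cdots(s-t+1).
$$

Thus $d(\rho)<96D$. $\blacksquare$

*Proof of Proposition 3.* The integer $d(\rho)$ is eventually equal to its limit $t$. If $t\ge1$, there are arbitrarily large sets on which the realized $t$-subsets have density at least $2^{-t}$.

Erdős (1964) proved that, for fixed $t$, $b$, and positive density, every sufficiently large $t$-uniform hypergraph of that density contains a complete $t$-partite hypergraph with parts of size $b$. Restricting to these parts gives $t\le\sigma$.

Conversely, take $\sigma$ sets as in the definition and delete one point from each. On the remaining union, every subset with at most one point per set is realized. A random subset of size $t'=\lfloor\sigma/2\rfloor$ has this property with probability at least $\prod_{i<t'}(1-i/\sigma)\ge2^{-t'}$. The sets can be arbitrarily large, so $d(\rho)\ge t'$ for every $\rho$. This also shows that $\sigma$ is finite. $\blacksquare$

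### B.5 Proof of Theorem 3

The following lemma supplies a common referee for any two conflicting votes, at a small total cost. Its use of separated dyadic windows follows Callahan & Kosaraju (1995).

**Lemma 3.** Let $I$ be a compact interval, let $M\ge1$, and let $\ell_i(\xi)=\phi_i+i\xi$ for $0\le i\le M$, with arbitrary real $\phi_i$. There are numbers $a_{ij}\ge0$, satisfying $\sum_ja_{ij}\le C\log(M+1)$ for each $i$, with the following property. Whenever $i<i'$ and $\xi\ge\xi'$ in $I$, some $j$ satisfies both

$$
e^{\ell_i(\xi)}\le a_{ij}\,e^{\ell_j(\xi)}\qquad\text{and}\qquad e^{\ell_{i'}(\xi')}\le a_{i'j}\,e^{\ell_j(\xi')}. \tag{4}
$$

*Proof.* A *window of scale* $s\ge0$, where $2^s\le M+1$, is a nonempty set of the form

$$
V=\{q2^s,\dots,(q+1)2^s-1\}\cap\{0,\dots,M\}.
$$

It is *near* $i$ if it contains an index at distance less than $8\cdot2^s$ from $i$. At most $17$ windows of each scale are near $i$.

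*Step 1: a sparse cover for each window.* Put $m_V=\max_{j\in V}\ell_j$. Call a closed subinterval of $I$ *simple* if a single $j\in V$ satisfies $\ell_j\ge m_V-1$ throughout it. Fix a cover $\mathcal J_V$ of $I$ by the smallest possible number of simple intervals. Let $j(J)$ be a suitable index for $J\in\mathcal J_V$.

Any simple interval meets at most three members of this cover. Otherwise, it could replace all the members that it meets except the first and the last, giving a smaller cover.

Fix $i$ and consider the convex function $G=m_V-\ell_i$. Split $I$ into a part where $G$ is nonincreasing and a part where it is nondecreasing. Within either part, each nonempty set $\{q\le G\le q+1\}$ is simple.

Indeed, on the nondecreasing part, choose $\ell_j$ equal to $m_V$ immediately to the right of the set's left endpoint. Then $\ell_j-\ell_i$ is nondecreasing, so it is at least $q$ on the set. This gives $m_V-\ell_j\le1$ there. The other part is symmetric, and single points are always simple.

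For each integer $t\ge1$, the set $\{|G|\le t\}$ is therefore covered by $4t$ simple intervals. It meets at most $12t$ members of $\mathcal J_V$. Hence

$$
\sum_{J\in\mathcal J_V}\ \max_{\xi\in J}e^{1-|m_V(\xi)-\ell_i(\xi)|/2}\le\sum_{t\ge1}12t\,e^{1-(t-1)/2}\le C. \tag{5}
$$

Define $a_{ij}$ as the sum of the terms on the left of (5), over all windows $V$ near $i$ and all $J\in\mathcal J_V$ with $j(J)=j$. Then $\sum_ja_{ij}\le C\log(M+1)$.

*Step 2: a common index.* Put $L=i'-i$ and $\Delta=\xi-\xi'\ge0$. We have

$$
[\ell_{i'}(\xi)-\ell_i(\xi)]+[\ell_i(\xi')-\ell_{i'}(\xi')]=L\Delta .
$$

Suppose the first bracket, denoted by $A$, is at least $L\Delta/2$. In the other case, the same argument applies with $(i,\xi)$ and $(i',\xi')$ exchanged.

Let $s$ be the largest integer with $2^s-1\le L/4$, and let $V$ be the window of scale $s$ containing $i'$. Since $L<8\cdot2^s$, this window is near both $i$ and $i'$. Choose $J\in\mathcal J_V$ containing $\xi'$. Put $j=j(J)$ and $B=m_V(\xi')-\ell_{i'}(\xi')\ge0$.

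Then $\ell_j(\xi')-\ell_{i'}(\xi')\ge B-1$, which gives the second inequality in (4). Since $|j-i'|\le L/4$, we also have

$$
\ell_j(\xi)-\ell_i(\xi)\ge A+B-1-\frac{L\Delta}4\ge\frac{A+B}2-1 .
$$

Finally, $|m_V(\xi')-\ell_i(\xi')|=|B+A-L\Delta|\le A+B$. Thus $a_{ij}\ge e^{1-(A+B)/2}$, and the first inequality follows. $\blacksquare$

**Proof of (a).** Put $M=\max\{1,\lceil2\log\rho\rceil\}$, $h=2/M$, and $\gamma_i=ih$. Assign $\gamma\in[0,2]$ to *cell* $i$ if $\gamma\in(\gamma_i-h,\gamma_i]$. Within cell $i$, the priors $\pi^\gamma$ and $\pi^{\gamma_i}$ differ in each coordinate by a factor of at most $\rho^h\le e$.

All these priors are positive, so $R(\pi^{\gamma_i})>0$. Choose a learner $A_i$ with error at most $r_i=2R(\pi^{\gamma_i})$ under $\pi^{\gamma_i}$. Put $u^i_k=\pi_k^{\gamma_i}/r_i$. For every $P\in\mathcal P$,

$$
\sum_ku_k^i\,\mathrm{err}_k(A_i,P)\le1. \tag{6}
$$

With $\xi_k=-h\log n_k$, we can write $u_k^i=n_ke^{\ell_i(\xi_k)}$ for functions $\ell_i$ as in Lemma 3. Apply the lemma on an interval containing all $\xi_k$.

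At an input $x$, let $y_i$ be the prediction of $A_i$. Discard vote $i$ if some $j$ satisfies

$$
y_j\ne y_i\qquad\text{and}\qquad u^i_{y_i}\le a_{ij}\,u^j_{y_i}.
$$

If votes $i<i'$ are both kept and $y_i\ne y_{i'}$, then $n_{y_i}>n_{y_{i'}}$. Otherwise $\xi_{y_i}\ge\xi_{y_{i'}}$, and Lemma 3 supplies a common index $j$. Since $y_j$ differs from at least one of the two votes, that vote would have been discarded.

The kept votes therefore form consecutive runs of classes $k_1,\dots,k_q$ with strictly decreasing sizes. Let $b_s=\gamma_i$, where $i$ is the last kept index of run $s$. Set $g_{k_1}(x)=0$ and define the next logits by

$$
g_{k_{s+1}}(x)-b_s\log n_{k_{s+1}}=g_{k_s}(x)-b_s\log n_{k_s}.
$$

Make all other logits sufficiently negative. If no vote is kept, choose the logits arbitrarily.

As functions of $\gamma$, the adjusted logits of $k_1,\dots,k_q$ have increasing slopes, and consecutive ones cross at the increasing points $b_s$. Hence $g^\gamma$ predicts $y_i$ throughout cell $i$ whenever vote $i$ is kept.

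Let $\gamma$ lie in cell $i$. If $g^\gamma$ does not predict $k$, then either $y_i\ne k$, or $y_i=k$ and vote $i$ was discarded. Thus

$$
u_k^i\,\mathbf 1\{g^\gamma(x)\ne k\}\le u_k^i\,\mathbf 1\{y_i\ne k\}+\sum_ja_{ij}u_k^j\,\mathbf 1\{y_j\ne k\}.
$$

Take expectations with $x\sim P_k$, sum over $k$, and use (6). This gives

$$
\mathrm{Err}_{\pi^\gamma}(g^\gamma)\le e\,r_i\bigl(1+C\log(M+1)\bigr)\le2e^2\bigl(1+C\log(M+1)\bigr)R(\pi^\gamma).\qquad\blacksquare
$$

**Proof of (b).** Fix an integer $Q\ge1$. For each level $s\in[Q]$, create two classes $(s,+)$ and $(s,-)$ of sizes $2^{2^Q+1\pm2^s}$. Then $\log_2\log_2\rho=Q+1$. With $\beta=1-\gamma$, their test weights are proportional to $2^{\pm2^s\beta}$. We omit the normalization, since it cancels in the ratio of errors.

Each class has its own fixed anchor point. There is also a point $z_b$ for each odd multiple $b\in(0,1)$ of $2^{-s}$, for each $s\in[Q]$.

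The model is indexed by the odd multiples $\lambda\in(0,1)$ of $2^{-Q-1}$. For each $s$, let $b=b_s(\lambda)$ be the midpoint of the dyadic interval of length $2^{1-s}$ containing $\lambda$. Under $\lambda$, the point $z_b$ belongs to $(s,+)$ if $\lambda<b$, and to $(s,-)$ otherwise.

In class $(s,\pm)$, give this point mass $\alpha2^{\mp2^sb}$. An error on it then costs $\alpha2^{\pm2^s(\beta-b)}$. All remaining mass goes to the anchors. Choose $\alpha>0$ so small that the training set contains only anchors with probability at least $1/2$. Different indices give conflicting labels, so $R>0$.

*A learner that knows $\beta$.* Classify the anchors correctly, and consider a point $z_b$ of level $s$. If $|\beta-b|\le2^{1-s}$, predict $(s,+)$ when $\beta<b$ and $(s,-)$ otherwise. If $|\beta-b|>2^{1-s}$, make the opposite choice. Fix $\lambda$ and put $\Delta=|\beta-\lambda|$.

An error in the second case requires $2^s\Delta>1$ and costs at most $\alpha2^{1-2^s\Delta}$. These costs sum to at most $2\alpha$.

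An error in the first case costs at most $4\alpha$. It requires that $b$ lie between $\beta$ and $\lambda$, and that $\Delta<3\cdot2^{-s}$. Midpoints of levels $s'<s$ are at least $2^{-s}$ apart. Every such error except the one at the smallest level therefore has $2^{-s}\le\Delta<3\cdot2^{-s}$, so there are at most three in all. The total cost is at most $14\alpha$.

*A logit learner.* Test the model indexed by $\lambda$ at $\beta=\lambda$. When the training set contains only anchors, the law of the logits does not depend on $\lambda$.

The adjusted logit of $(s,+)$ minus that of $(s,-)$ increases strictly with $\beta$. For $\lambda<b<\lambda'$, the same logits therefore cannot predict $(s,+)$ at $\lambda$ and $(s,-)$ at $\lambda'$.

Pair each $\lambda$ with its reflection in $b_s(\lambda)$. For uniformly random $\lambda$, an error occurs at level $s$ with probability at least $1/4$, and it costs at least $\alpha/2$. Some $\lambda$ thus has expected cost at least $\alpha Q/8$. The ratio to the minimax error is at least $Q/112$. $\blacksquare$

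### B.6 Proof of Proposition 4

Let $q\ge4$ be a power of two, and identify the $K=q^2$ classes with $\mathbb F_q^2$. For each polynomial $f$ of degree at most two, let $G_f$ be its graph and let $\pi^f$ be uniform on $G_f$. Distinct graphs share at most two classes.

Two classes $k,k'$ with different first coordinates lie on exactly $q$ graphs. Split these graphs into pairs $\{f,f'\}$ and create two points for each pair. The first has label $k$ under $f$ and label $k'$ under $f'$. The second has the opposite labels. Each $f$ thereby labels $q(q-1)$ points.

In the model indexed by $f$, each of these points has mass $\alpha$ in its class. The remaining mass of every class lies on a fixed anchor. Choose $\alpha>0$ so that the training set contains only anchors with probability at least $1/2$.

Consider the following learner for $\pi^{f_0}$. It classifies the anchors correctly and uses the label assigned by $f_0$ wherever there is one. At any other point, it predicts one of the two possible labels, preferring one in $G_{f_0}$.

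This learner makes no error under $f_0$. Under $f\ne f_0$, an error with positive test weight requires both possible labels to lie in $G_f\cap G_{f_0}$. At most two of the points labeled by $f$ qualify. Hence $R(\pi^{f_0})\le2\alpha/q$.

Now consider a logit learner and a point with possible labels $k,k'$ under $f,f'$. Both $\pi^f$ and $\pi^{f'}$ give $k$ and $k'$ equal offsets, so the same logits cannot be correct for both. Restricting to training sets of anchors and averaging over $f$, we find an $f$ whose error under $\pi^f$ is at least

$$
\frac14\cdot q(q-1)\cdot\frac\alpha q .
$$

The ratio to $2\alpha/q$ is $q(q-1)/8\ge K/16$. $\blacksquare$
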